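# Which Logic Programs Can Be Approximated by Recurrent Neural Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hölldobler, Kalinke and Störr proved that a 3-layered recurrent network approximates the fixed point of the meaning function $T_{\mathcal P}$ if $\mathcal P$ is acyclic with respect to an injective level mapping. They asked whether these conditions are necessary. We replace them by one that is necessary and sufficient. Networks that follow every iteration of $T_{\mathcal P}$ for all time, and approach one interpretation uniformly from all initial states, exist under some encoding exactly if $T_{\mathcal P}$ has a fixed point and the truth value of each ground atom eventually ceases to depend on the initial interpretation. This class contains all acyclic and all acceptable programs, even when $T_{\mathcal P}$ is discontinuous, as well as programs with undecidable models. The networks are explicit, have one recurrent unit, and converge to the model exactly. If the encoding may depend only on the level mapping, two recurrent units suffice for all finite acyclic programs and one does not. We also determine the exact scope of the original encoding, and show that exact computation of $T_{\mathcal P}$ can be impossible under every encoding.

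**Keywords:** Recurrent Neural Networks, Logic Programs, Model Generation, Local Variables, Global Convergence.

## 1. Introduction

A logic program describes its model by rules, whereas a recurrent network finds its result by running into a stable state. The two views meet if one step of the network corresponds to one application of the meaning function $T_{\mathcal P}$. Hölldobler and Kalinke [15] achieved this for propositional programs, using one unit for each atom.

A first order program has infinitely many ground atoms in general. Hölldobler, Kalinke and Störr [16] therefore stored an interpretation in the digits of a real number. Their main result, Theorem 4 of [16], concerns programs that are acyclic with respect to an injective level mapping. For every accuracy it provides a network that approximates $T_{\mathcal P}$ and whose iteration comes close to the fixed point from every initial state. Already the clause $a\leftarrow p(X)$ violates the hypothesis if there are infinitely many ground terms. Whether the hypothesis is necessary is left open in Section 9 of [16].

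Later work has mainly extended the approximation of a single step. Hitzler, Hölldobler and Seda [12] obtain uniform approximations if $T_{\mathcal P}$ is continuous in the Cantor topology, and approximations in measure in general. Their estimates for the iteration assume a Lipschitz condition, as do the constructions of Bader and Hitzler [4]. Explicit networks are known for programs without local variables [5, 6]. Seda [19] approximates least models of definite programs through finite sets of ground clauses. Recently Abadie, Hutter and Bölcskei [1] showed that one fixed ReLU network approximates any given continuous function on an interval in the limit of its running time. None of these results follows a discontinuous $T_{\mathcal P}$ on all interpretations, and we know of no converse to the theorem of [16].

In this article we answer the question of [16]. We characterize the programs that can be approximated, both when the encoding is free (Theorem 2) and when it is the one of [16] (Theorem 4). Discontinuity is overcome by letting the digits record sentences as well as atoms, and we prove that this information is indispensable. If the encoding is to depend on the level mapping alone, as it does in [16], then giving up injectivity costs exactly one more recurrent unit (Theorem 5).

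Section 2 fixes the terminology. Section 3 introduces the class of programs and Section 4 the encodings. The main theorem is in Section 5. Section 6 treats encodings that are given in advance, Section 7 shows that approximation cannot be avoided, and Section 8 discusses the results. All proofs are collected in the appendix.

## 2. Preliminaries

### 2.1. Logic Programs

A *program* $\mathcal P$ is a set of clauses $A\leftarrow L_1,\dots,L_n$ over a finite alphabet, where $A$ is an atom and the $L_i$ are literals. It may be infinite unless stated otherwise. *Interpretations* are subsets of the Herbrand base $B$. The set $T_{\mathcal P}(I)$ consists of the heads of the ground instances of clauses whose bodies are true in $I$. We write $T$ if the program is clear.

A *level mapping* assigns a positive integer to each ground atom. $\mathcal P$ is *acyclic* with respect to it if, in every ground instance of a clause, the head has a higher level than all atoms in the body.

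A *query* is a function $q:2^B\to\{0,1\}$. Ground atoms are queries. So are first order sentences with equality, evaluated over the Herbrand universe. The *unfolding* of $q$ is the query $q\circ T$. If $\mathcal P$ is finite, the unfolding of a sentence is again a sentence: replace each atom by its definition in the completion of $\mathcal P$. The function $T$ is *continuous* (in the Cantor topology) iff the unfolding of each ground atom depends on finitely many ground atoms only.

### 2.2. Networks and Encodings

Let $\sigma(t)=1/(1+e^{-t})$. A *network* with $k$ recurrent units and $m$ hidden units is a function
$$g(x)=c+\sum_{j=1}^m c_j\,\sigma(w_j\cdot x-\theta_j),\qquad x,c,c_j,w_j\in\mathbb R^k,\quad\theta_j\in\mathbb R .$$
Its output is fed back as its input, so it computes $g^n(x)$ in $n$ steps. The architecture of [16] is the case $k=1$. We use the maximum norm and write $C_k=[-1,1]^k$.

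**Theorem 1.** (Funahashi [10]) *Every continuous function $C_k\to\mathbb R^k$ is a uniform limit of networks.*

**Definition 1.** Let $E:2^B\to C_k$. A query $q$ is *visible* under $E$ if there is a *margin* $\delta>0$ such that $\|E(I)-E(J)\|<\delta$ implies $q(I)=q(J)$. We call $E$ an *encoding* of dimension $k$ if all ground atoms are visible.

Thus we only ask that each atom can be read off a sufficiently accurate approximation of the code. Encodings are injective, but need not be continuous.

**Definition 2.** A network $g$ with $g(C_k)\subseteq C_k$ *$\varepsilon$-simulates* $\mathcal P$ under $E$, with *limit* $M\subseteq B$, if

- **(S1)** $\|g^n(E(I))-E(T^n(I))\|\le\varepsilon$ for all $I\subseteq B$ and all $n\ge 0$, and
- **(S2)** there is an $n_0$ such that $\|g^n(x)-E(M)\|\le\varepsilon$ for all $x\in C_k$ and all $n\ge n_0$.

$\mathcal P$ is *approximable* under $E$ if, for some fixed $M$, such a network exists for every $\varepsilon>0$.

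For an injective level mapping $|\ |$, the *atomic encoding* is $R(I)=\sum_{A\in I}4^{-|A|}$. In these terms, [16] shows that a program which is acyclic with respect to $|\ |$ is approximable under $R$. Condition (S2) is the conclusion stated there, and (S1) follows from the same contraction estimate (see also [12]).

Condition (S1) is what ties the network to the program. A constant network satisfies (S2). Accuracy in a single step would be too weak as well: if $T$ is the identity, the map $x\mapsto(1-\varepsilon)x+\varepsilon R(M)$ is accurate in each step and converges to the code of whichever $M$ we like.

## 3. Settling Logic Programs

**Definition 3.** A query $q$ *settles* if $q\circ T^n$ is constant for some $n$. The program $\mathcal P$ is *settling* if $T$ has a fixed point and every ground atom settles.

If $q\circ T^n$ is constant and $M$ is a fixed point, then $q(T^{n'}(I))=q(M)$ for all $I$ and all $n'\ge n$. Hence a settling program has exactly one fixed point, denoted by $M_{\mathcal P}$.

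Let $\Phi_{\mathcal P}$ be Fitting's three-valued version of $T_{\mathcal P}$ [9]. Let $\Phi_{\mathcal P}{\uparrow}\omega$ be the supremum of its finite iterates on the interpretation in which all atoms are undefined. Apt and Pedreschi [3] proved that $\Phi_{\mathcal P}{\uparrow}\omega$ is total, i.e. two-valued, for their *acceptable* programs, which capture termination under Prolog's selection rule in the absence of floundering. The next observation is essentially known; compare [13].

**Proposition 1.** *If $\Phi_{\mathcal P}{\uparrow}\omega$ is total, then $\mathcal P$ is settling. In particular, all acyclic and all acceptable programs are settling.*

The model of a finite acyclic program is decidable [2]. Settling programs are strictly more expressive. Recall that a set is *limit computable* if its characteristic function is the pointwise limit of a computable sequence. The halting problem is an example.

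**Proposition 2.** *A set $S\subseteq\mathbb N$ equals $\{e\mid r(s^e(0))\in M_{\mathcal P}\}$ for some finite settling program $\mathcal P$ iff $S$ is limit computable.*

## 4. Mapping Queries to Digits

**Definition 4.** A *query sequence* is a sequence $Q=(q_1,q_2,\dots)$ of queries in which every ground atom occurs. We put
$$R_Q(I)=\sum_{i\ge1}q_i(I)\,4^{-i}\ \in[0,\tfrac13].$$
$\mathcal P$ is *acyclic with respect to $Q$* if there are Boolean functions $b_i$ such that $q_i\circ T=b_i(q_1,\dots,q_{i-1})$ for all $i$.

Let $i$ be the first index with $q_i(I)\ne q_i(J)$. Summing the geometric series as in [16] gives
$$\tfrac23\,4^{-i}\le|R_Q(I)-R_Q(J)|\le\tfrac43\,4^{-i}.\tag{1}$$
So $R_Q$ is an encoding, and its visible queries are exactly the Boolean functions of finitely many $q_i$.

Given an injective level mapping, let $q_i$ be the atom of level $i$, or the constant $0$ if there is none. Then $R_Q$ is the atomic encoding, and the programs treated in [16] are acyclic with respect to $Q$.

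For a new example, take the program $a\leftarrow p(X)$ over the terms $0,s(0),\dots$. Its meaning function is discontinuous. However, it is acyclic with respect to
$$Q=(\,\exists X\,p(X),\ a,\ p(0),\ p(s(0)),\ \dots),$$
because $q_2$ unfolds to $q_1$ and all other members unfold to $0$. Here one additional digit is enough. In general we have:

**Proposition 3.** *$\mathcal P$ is settling iff $T$ has a fixed point and $\mathcal P$ is acyclic with respect to some query sequence. If $\mathcal P$ is finite, the sequence can be chosen to consist of sentences.*

The proof codes an interpretation by its itinerary, as is usual in symbolic dynamics. The statement is related to the converses of Banach's theorem by Janos [17] and by Hitzler and Seda [14]. These produce an abstract metric, whereas a network needs codes in a bounded subset of a Euclidean space.

The additional digits cannot be avoided by a more ingenious encoding.

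**Proposition 4.** *Let $\mathcal P$ be approximable under an encoding $E$ with limit $M$. Then the unfolding of every visible query is visible, every visible query settles, and $T(M)=M$.*

## 5. Approximating the Iteration of $T_{\mathcal P}$

Let $\mathcal P$ be acyclic with respect to $Q$, and fix $L\ge1$. For a binary word $u$ of length $j\le L$ put $\langle u\rangle=\sum_{i\le j}u_i4^{-i}$. Let $u^+$ be the word of length $\min(j+1,L)$ whose $i$-th letter is $b_i(u_1,\dots,u_{i-1})$. List the $m=2^L$ words of length $L$ as $u^1,\dots,u^m$ by increasing value, and put
$$\rho=\tfrac16\,4^{-L},\qquad\theta_i=\langle u^i\rangle+4\rho,\qquad v_i=\langle(u^i)^+\rangle,\qquad K=6L/\rho .$$
Our network is
$$g_L(x)=c+\sum_{i=1}^{m-1}(v_{i+1}-v_i)\,\sigma\big(K(x-\theta_i)\big).\tag{2}$$
Smoothing a step function by sigmoids is the method of Bader, Hitzler and Witzel [6]. We have to control its iteration, also on the real numbers that encode nothing.

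**Theorem 2.** *For every logic program $\mathcal P$ the following are equivalent.*

- *(a) $\mathcal P$ is settling.*
- *(b) $\mathcal P$ is approximable under some encoding of some dimension.*
- *(c) $\mathcal P$ is approximable with one recurrent unit under $R_Q$ for some query sequence $Q$.*

*Moreover, let $\mathcal P$ be settling and acyclic with respect to $Q$. For every $L\ge1$ the bias $c$ in (2) can be chosen such that $g_L(\mathbb R)\subseteq[-1,1]$ and*
$$|g_L^n(R_Q(I))-R_Q(T^n(I))|<4^{-L}\qquad\text{for all }I\subseteq B,\ n\ge0,\tag{3}$$
$$|g_L^n(x)-R_Q(M_{\mathcal P})|<2^{1-L-n}\qquad\text{for all }x\in\mathbb R,\ n>L.\tag{4}$$

For the programs of [16] the second part applies with the atomic encoding, so it contains the theorem proved there. In addition, the error in (4) tends to zero for a fixed network. This uses one real parameter, namely $c$; all other parameters are rational. If a fixed accuracy is enough, the construction is effective for the programs of Proposition 1, and no level mapping has to be supplied.

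**Corollary 1.** *Given $L$ and a finite program $\mathcal P$ with total $\Phi_{\mathcal P}{\uparrow}\omega$, one can compute the first $L$ sentences of a query sequence $Q$ that depends only on $\mathcal P$, together with a network with rational parameters that $4^{-L}$-simulates $\mathcal P$ under $R_Q$.*

## 6. Encodings Given in Advance

In Theorem 2 the order of the digits is adapted to the program. With a second recurrent unit the order no longer matters. We write $(R_Q,0)$ for the encoding $I\mapsto(R_Q(I),0)$. The second unit stores no information about $I$. It only provides room for leading the other states to the fixed point.

**Theorem 3.** *Let $Q$ be any query sequence. $\mathcal P$ is approximable under $(R_Q,0)$ iff $T$ has a fixed point, every $q_i$ settles, and every $q_i\circ T$ is a Boolean function of finitely many members of $Q$.*

With one unit the order of the real line imposes a further condition, akin to Coppel's criterion for the convergence of interval maps [7]. Call $I\ne J$ an *expanding pair* for a one-dimensional encoding $E$ if both $E(I)$ and $E(J)$ lie in the closed interval with endpoints $E(T(I))$ and $E(T(J))$.

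**Proposition 5.** *If $\mathcal P$ is approximable under an encoding of dimension one, then there is no expanding pair.*

We can now answer the question of [16] for the encoding used there.

**Theorem 4.** *Let $R$ be the atomic encoding of an injective level mapping.*

- *(i) $\mathcal P$ is approximable under $R$ iff $T$ is continuous and there is no expanding pair.*
- *(ii) $\mathcal P$ is approximable under $(R,0)$ iff $T$ is continuous and $\mathcal P$ is settling.*

The two classes differ. For $a\leftarrow b$ with $|a|=1$ and $|b|=2$, the pair $\emptyset,\{b\}$ is expanding.

An attractive feature of [16] is that one encoding serves all programs with a given level mapping, so that the clauses are represented in the network alone. This feature can be kept without injectivity.

**Theorem 5.**

- *(i) For every level mapping there is a sequence $Q$ of sentences such that all finite programs that are acyclic with respect to this level mapping are approximable under $(R_Q,0)$.*
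- *(ii) There is a level mapping for which no encoding of dimension one has this property.*
- *(iii) If countably many programs over one alphabet are approximable under a common encoding of any dimension, then they are approximable under a common encoding of dimension two.*

The dependence on the level mapping in (i) cannot be removed. By Proposition 4, an encoding that serves $a\leftarrow\neg p(X)$ makes $\exists X\,\neg p(X)$ visible. This query does not settle for the program $\{p(0);\ p(s(X))\leftarrow p(X)\}$, since it is true in every $T^n(\emptyset)$ and false in the fixed point. So no encoding serves both of these acyclic programs.

## 7. Approximation Cannot Be Avoided

By (4), one network reaches the model with unlimited accuracy. Could one network also satisfy (S1) for all $\varepsilon$, and thus compute $T$ exactly? This fails even within the class of [16].

**Theorem 6.** *The program $p(s(X),Y)\leftarrow p(X,s(Y))$ over the terms $0,s(0),\dots$ is acyclic with respect to an injective level mapping. There are no $k$, no injective map $E:2^B\to\mathbb R^k$ and no network $g$ such that $g\circ E=E\circ T$.*

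## 8. Discussion and Future Work

Neither acyclicity, nor injectivity, nor continuity of $T_{\mathcal P}$ is needed to approximate the semantics of a program by a recurrent network. What is needed is a fixed point and the settling of every atom. For discontinuous $T_{\mathcal P}$ the price is that the code records unfoldings, so part of the inference takes place when an interpretation is encoded. Proposition 4 shows that every encoding has to pay this price.

The proof of Theorem 2 uses only that $T$ maps $2^B$ to itself. It therefore applies to the Gelfond–Lifschitz operator as well. If a program is locally stratified with levels in $\mathbb N$, this operator is a contraction in the metric of the level mapping and has a fixed point [11, Theorem 6], so every atom settles. In particular, for every stratified program there are networks (2) that follow this operator and converge to the stable model.

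Two matters remain open. The number of hidden units in (2) is exponential in $L$, as in [6], and we do not know the optimal number for a fixed finite program. Also, (S2) asks for one $n_0$ for all initial states, as [16] does. We have not determined what becomes possible if $n_0$ may depend on the state.

## Appendix

**Proof of Proposition 1:** The operator $\Phi=\Phi_{\mathcal P}$ is monotone in the information order and agrees with $T$ on total interpretations [9]. Hence $\Phi^n(\bot)\le T^n(I)$ for all $I$, where $\bot$ leaves all atoms undefined. Each atom is defined in some $\Phi^n(\bot)$, and so it settles. For $M=\Phi{\uparrow}\omega$ monotonicity gives $M\le\Phi(M)$. As $M$ is total, $T(M)=M$.

If $\mathcal P$ is acyclic, induction on $n$ shows that all atoms of level at most $n$ are defined in $\Phi^n(\bot)$. For acceptable programs, totality is the result of [3] quoted above. □

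**Proof of Proposition 2:** Let $\mathcal P$ be finite and settling. Unfolding $A$ $n$ times and replacing all atoms other than equations by *false* turns "$A\in T^n(\emptyset)$" into a sentence about the algebra of ground terms. The first order theory of this algebra is decidable [18]. So $M_{\mathcal P}$ is limit computable.

Conversely, let $h(e,t)\in\{0,1\}$ be computable, with $h(e,0)=0$, and let it converge in $t$ to the characteristic function of $S$. Take a deterministic counter machine that, on input $e$, computes $h(e,0),h(e,1),\dots$ forever. Its first two counters start at $0$. The first is incremented whenever $h$ changes from $0$ to $1$, the second whenever $h$ changes from $1$ to $0$, and they are not altered otherwise. Both stay bounded, and $e\in S$ iff the first takes a value that the second never takes.

Use the numerals $s^i(0)$ as terms. Let $\mathit{conf}(X,N,Y,\bar Z)$ express that on input $X$ at time $N$ the machine has state $Y$ and counters $\bar Z$. This predicate is defined by a definite program $\mathcal P_0$ with one fact for time $0$ and, for each transition, one clause of the form
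$$\mathit{conf}(X,s(N),\dots)\leftarrow \mathit{conf}(X,N,\dots).$$
Let $T_0$ be its meaning function and $M_0=\bigcup_nT_0^n(\emptyset)$ its least model. Call a set $U$ of $\mathit{conf}$-atoms *supported* if $U\subseteq T_0(U)$. By induction on the time argument, supported sets are contained in $M_0$.

We now add error detection and a reset, a familiar device from self-stabilizing algorithms. For each clause $\mathit{conf}(\bar t)\leftarrow\mathit{Body}$ of $\mathcal P_0$, the program $\mathcal P$ contains
$$\mathit{conf}(\bar t)\leftarrow\mathit{Body},\neg\mathit{err}\qquad\text{and}\qquad\mathit{new}(\bar t)\leftarrow\mathit{Body}.$$
Its remaining clauses are
$$\begin{aligned}
\mathit{old}(\bar V)&\leftarrow \mathit{conf}(\bar V), &\mathit{err}&\leftarrow\mathit{old}(\bar V),\neg\mathit{new}(\bar V),\\
\mathit{up}(X,Z_1)&\leftarrow \mathit{conf}(X,N,Y,\bar Z), &\mathit{down}(X,Z_2)&\leftarrow \mathit{conf}(X,N,Y,\bar Z),\\
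r(X)&\leftarrow\mathit{up}(X,Z),\neg\mathit{down}(X,Z).
\end{aligned}$$

Fix $I$, and let $U_n$ be the set of $\mathit{conf}$-atoms in $T^n(I)$. Then $U_{n+1}=\emptyset$ if $\mathit{err}\in T^n(I)$, and $U_{n+1}=T_0(U_n)$ otherwise. As $T_0$ is monotone, $U_{n+1}$ is supported whenever $U_n$ is. Furthermore, $\mathit{err}\in T^{n+2}(I)$ iff $U_n$ is not supported. So either $U_0$ is supported or $U_3=\emptyset$. In both cases $U_n$ is supported for $n\ge3$. For $n\ge5$ it follows that $\mathit{err}\notin T^n(I)$ and
$$T_0^{\,n-5}(\emptyset)\subseteq U_n\subseteq M_0 .$$

Hence $\mathit{err}$ and all atoms of $\mathit{conf}$, $\mathit{old}$ and $\mathit{new}$ settle. For fixed $e$, only finitely many atoms $\mathit{up}(e,\cdot)$ and $\mathit{down}(e,\cdot)$ have a witness in $M_0$. From some stage on, which does not depend on $I$, exactly these are true. So the atoms of $\mathit{up}$ and $\mathit{down}$ settle, and $r(e)$ settles to the truth value of $e\in S$.

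Finally, interpret $\mathit{conf}$, $\mathit{old}$ and $\mathit{new}$ by $M_0$, $\mathit{up}$ and $\mathit{down}$ by its projections, $r$ by $S$, and $\mathit{err}$ as false. This is a fixed point. □

**Proof of Proposition 3:** If $\mathcal P$ is acyclic with respect to $Q$, then
$$q_i\circ T^i=b_i(q_1\circ T^{i-1},\dots,q_{i-1}\circ T^{i-1}).$$
By induction $q_i\circ T^i$ is constant. So all ground atoms settle.

Conversely, for each ground atom $A$ choose $n$ such that $A\circ T^n$ is constant, and form the block
$$A\circ T^n,\ A\circ T^{n-1},\ \dots,\ A\circ T,\ A .$$
Let $Q$ be the concatenation of these blocks, continued by constants if $B$ is finite. The first member of a block unfolds to a constant, and every other member unfolds to its predecessor. For finite $\mathcal P$ all members are sentences. □

**Proof of Proposition 4:** Let $q$ have margin $\delta$, and let $g$ be an $\varepsilon$-simulating network with $\varepsilon=\delta/4$. By uniform continuity there is an $\eta>0$ such that $\|x-y\|<\eta$ implies $\|g(x)-g(y)\|\le\varepsilon$ on $C_k$. If $\|E(I)-E(J)\|<\eta$, then (S1) gives $\|E(T(I))-E(T(J))\|\le3\varepsilon<\delta$. So $q\circ T$ has margin $\eta$.

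For $n\ge n_0$ and all $I$, (S1) and (S2) give $\|E(T^n(I))-E(M)\|\le2\varepsilon<\delta$. Hence $q(T^n(I))=q(M)$, and $q$ settles.

Apply this to a ground atom $A$ and to $A\circ T$. For large $n$ we obtain
$$A(T(M))=(A\circ T)(T^n(M))=A(T^{n+1}(M))=A(M).$$
Thus $T(M)=M$. □

**Proof of Theorem 2:** Clearly (c) implies (b), and (b) implies (a) by Proposition 4. By Proposition 3 it remains to prove the second part of the theorem. Write $R=R_Q$.

For a word $u$ of length $j\le L$, let
$$F(u)=[\langle u\rangle,\ \langle u\rangle+\tfrac13 4^{-j}],$$
and let $H(u)$ be this interval enlarged by $\rho$ on both sides. $F(u)$ contains all codes whose digits begin with $u$, and it contains $F(w)$ for every extension $w$ of $u$. If $j=L$, then $F(u)$ has length $2\rho$ and $H(u)$ has length $4\rho<4^{-L}$.

Let $\xi=R(M_{\mathcal P})$, and let $u^*$ consist of the first $L$ digits of $\xi$. Then $(u^*)^+=u^*$, and $d=\xi-\langle u^*\rangle$ lies in $[0,2\rho]$.

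*Step 1: choice of the bias.* Put $s_i(x)=\sigma(K(x-\theta_i))$ for $0<i<m$, and $s_0=1$, $s_m=0$. The network (2) with bias $v_1+d$ is
$$\tilde g(x)=\sum_{i=1}^m\big(s_{i-1}(x)-s_i(x)\big)(v_i+d).$$
As the $\theta_i$ increase, this is a convex combination of the points $v_i+d\in F((u^i)^+)\subseteq[0,\frac13]$.

Let $x\in H(u)$, and let $u^\alpha,\dots,u^\beta$ be the extensions of $u$ of length $L$. Then
$$H(u)=[\langle u^\alpha\rangle-\rho,\ \langle u^\beta\rangle+3\rho].$$
Consecutive values $\langle u^i\rangle$ differ by at least $4^{-L}=6\rho$. Hence
$$x\ge\theta_i+\rho\quad(i<\alpha),\qquad x\le\theta_i-\rho\quad(i\ge\beta).\tag{A1}$$
The total weight of the indices outside $\alpha,\dots,\beta$ is therefore
$$1-s_{\alpha-1}(x)+s_\beta(x)\le2e^{-6L}\le\rho .$$
For $\alpha\le i\le\beta$ the word $(u^i)^+$ extends $u^+$, so $v_i+d\in F(u^+)$. Consequently $\tilde g(x)$ is within $\rho/3$ of $F(u^+)$.

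For $u=u^*$ and $x=\xi$ we have $\alpha=\beta$ and $v_\alpha+d=\xi$, so the same estimate gives $|\tilde g(\xi)-\xi|\le\rho/3$. Let $g=g_L=\tilde g+\xi-\tilde g(\xi)$. With $\Lambda$ denoting the empty word, we obtain $g(\xi)=\xi$ and
$$g(\mathbb R)\subseteq H(\Lambda)\subseteq[-1,1],\qquad g(H(u))\subseteq H(u^+)\quad\text{for all }u.\tag{A2}$$

*Step 2: proof of (3).* If $u$ consists of the first $L$ digits of $R(I)$, then $u^+$ consists of those of $R(T(I))$. By (A2) and induction on $n$, the numbers $g^n(R(I))$ and $R(T^n(I))$ both lie in $H(w)$, where $w$ consists of the first $L$ digits of the latter. This interval is shorter than $4^{-L}$.

*Step 3: proof of (4).* If $u$ is a prefix of $u^*$, then so is $u^+$. Hence (A2) gives $g^{L+1}(\mathbb R)\subseteq H(u^*)$, and $g$ maps $H(u^*)$ into itself. On this interval, (A1) and $\sigma'(t)\le e^{-|t|}$ yield
$$|g'(x)|\le\tfrac13\,mK e^{-6L}=12L\,8^Le^{-6L}\le\tfrac12 .$$
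Since $g(\xi)=\xi$, we get $|g^n(x)-\xi|\le4\rho\,2^{-(n-L-1)}<2^{1-L-n}$ for $n>L$. □

**Proof of Corollary 1:** For each predicate and each $n$, consider the argument tuples that are true in $\Phi^n(\bot)$ and those that are false. By induction on $n$ we can construct first order formulas over the algebra of ground terms that define these two sets. The theory of this algebra is decidable [18]. So for each ground atom we can find the first $n$ at which it is defined, together with its value. This yields the blocks in the proof of Proposition 3 and the functions $b_i$.

Take $c=v_1$ in (2). The argument of Step 1, with $d=0$ and without the final correction, still proves (A2). As in Steps 2 and 3, (A2) implies (S1), and also (S2) with $n_0=L+1$, for $\varepsilon=4^{-L}$. □

The next lemma reduces the construction of networks to that of continuous maps.

**Lemma 1.** *Let $G:C_k\to(-1,1)^k$ be continuous. Suppose that $G$ satisfies (S1) for some $\varepsilon>0$ and that $G^n$ converges uniformly to $E(M)$. Then some network $2\varepsilon$-simulates $\mathcal P$ under $E$ with limit $M$.*

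**Proof:** Choose $h$ such that $\|G^n(x)-E(M)\|\le\varepsilon/3$ for all $x$ and all $n\ge h$. The map $G$ is uniformly continuous and has compact range. Hence every $g$ sufficiently close to $G$ maps $C_k$ into itself and satisfies $\|g^n(x)-G^n(x)\|\le\varepsilon/3$ for all $x$ and all $n\le h$. By Theorem 1 we may take $g$ to be a network.

For $n\ge h$ the point $g^n(x)=g^h(g^{n-h}(x))$ is within $2\varepsilon/3$ of $E(M)$. This proves (S2). It also shows that $\|g^n(x)-G^n(x)\|\le\varepsilon$ for all $n$, which proves (S1). □

**Proof of Theorem 3:** The conditions are necessary by Proposition 4 and (1). Assume that they hold. Let $M$ be the fixed point, $R=R_Q$ and $\xi=R(M)$. Given $\varepsilon>0$, choose $L$ with $4^{-L}\le\varepsilon$, and choose $h\ge1$ such that $q_i\circ T^h$ is constant for all $i\le L$.

*Step 1: a finite quotient.* Call $I$ and $J$ equivalent if $q_i(T^n(I))=q_i(T^n(J))$ for all $i\le L$ and all $n\ge0$. Only the values $n<h$ matter, so there are finitely many classes. $T$ induces a map $\tau$ on the classes. It fixes the class $\mu$ of $M$, and $\tau^h$ maps every class to $\mu$.

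By induction on $n$, each $q_i\circ T^n$ is a Boolean function of finitely many members of $Q$, and hence visible. So there is an $\eta\in(0,\frac12)$ such that the sets
$$W_\kappa=\{(R(I),0)\mid I\in\kappa\}$$
of distinct classes $\kappa$ have distance greater than $2\eta$.

*Step 2: a comb.* For each class $\kappa$ choose the code $x_\kappa$ of one of its members, with $x_\mu=\xi$. Define the *bar* $Z=[0,\frac13]\times\{\frac12\}$ and the *teeth* $Z_\kappa=\{x_\kappa\}\times[0,\frac12]$. For $\kappa\neq\mu$, let $\gamma_\kappa:[0,1]\to C_2$ be a path that starts at $(x_\kappa,0)$ and runs up $Z_\kappa$, along $Z$ and down $Z_\mu$ to $(\xi,0)$. Let $\gamma_\mu$ be constantly $(\xi,0)$. Define
$$G(z)=\begin{cases}\gamma_{\tau(\kappa)}\big(\operatorname{dist}(z,W_\kappa)/\eta\big)&\text{if }\operatorname{dist}(z,W_\kappa)\le\eta\text{ for some }\kappa,\\(\xi,0)&\text{otherwise.}\end{cases}$$
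The closed $\eta$-neighbourhoods of the $W_\kappa$ are disjoint, and all paths end in $(\xi,0)$. So $G$ is well defined and continuous, with values in $(-1,1)^2$.

For $I\in\kappa$ and $n\ge1$ we have $G^n(R(I),0)=(x_{\tau^n(\kappa)},0)$. Since $T^n(I)\in\tau^n(\kappa)$, the first coordinate shares its first $L$ digits with $R(T^n(I))$. Hence $G$ satisfies (S1).

*Step 3: convergence.* Let $\Gamma_j$ be the union of $Z$ and the teeth of all classes in the range of $\tau^j$. It always contains $Z_\mu$. By definition $G(C_2)\subseteq\Gamma_1$.

The bar has distance greater than $\eta$ from every $W_\kappa$, so $G$ maps it to $(\xi,0)$. The tooth $Z_\kappa$ has distance greater than $\eta$ from every $W_\lambda$ with $\lambda\ne\kappa$, so $G$ maps it into the range of $\gamma_{\tau(\kappa)}$. Therefore $G(\Gamma_j)\subseteq\Gamma_{j+1}$. Finally, $G$ maps $\Gamma_h=Z\cup Z_\mu$ to $(\xi,0)$. Thus $G^n$ is constantly $(\xi,0)$ for $n>h$, and Lemma 1 applies. □

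**Proof of Proposition 5:** Let $E$ be the encoding, $M$ the limit and $\xi=E(M)$. By Proposition 4, $\mathcal P$ is settling with fixed point $M$. So $M$ is the only periodic point of $T$. We claim that for all $n\ge1$
$$E(I)<\xi\ \Rightarrow\ E(T^n(I))>E(I),\qquad E(I)>\xi\ \Rightarrow\ E(T^n(I))<E(I).\tag{A3}$$

Let $E(I)<\xi-\varepsilon$, and let $g$ be $\varepsilon$-simulating. By (S2), all periodic points of $g$ in $[-1,1]$ are within $\varepsilon$ of $\xi$. So $g^n(t)-t$ has no zero on $[-1,E(I)]$. It is non-negative at $-1$, and hence positive on the whole interval. By (S1), $E(T^n(I))>E(I)-\varepsilon$. Letting $\varepsilon\to0$ gives $E(T^n(I))\ge E(I)$, and equality is excluded because $I$ is not periodic. The second implication is symmetric.

Suppose that $I,J$ is an expanding pair with $x=E(I)<y=E(J)$. Put $x'=E(T(I))$ and $y'=E(T(J))$. There are two cases.

(i) $x'\le x<y\le y'$. Then (A3) gives $x\ge\xi\ge y$, a contradiction.

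(ii) $y'\le x<y\le x'$. Then (A3) and $T(M)=M$ give $x<\xi<y$. If $x'=y$, then $J=T(I)$ and $E(T^2(I))=y'\le x$, contrary to (A3). Symmetrically, $y'\ne x$. So $y'<x<y<x'$. For small $\varepsilon$, an $\varepsilon$-simulating network therefore satisfies $g(y)<x$ and $g(x)>y$. By the intermediate value theorem $g([x,y])\supseteq[x,y]$, and hence $g^n([x,y])\supseteq[x,y]$ for all $n$. This contradicts (S2) if $2\varepsilon<y-x$. □

**Proof of Theorem 4:** Part (ii) is a special case of Theorem 3. The conditions in (i) are necessary by Proposition 4, (1) and Proposition 5.

Assume that they hold. The set $D=R(2^B)$ is compact, and $R\circ T\circ R^{-1}$ is continuous on $D$. As in [16], extend it to a continuous function $f:[-1,1]\to[0,\frac13]$ that is affine on the gaps of $D$ and constant to the left and to the right of $D$. On $[-1,1]$, and on every closed interval with endpoints in $D$, the function $f$ attains its minimum and its maximum at points of $D$.

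Since $f(D)\subseteq D$, the sets $f^n([-1,1])$ with $n\ge1$ form a decreasing sequence of closed intervals with endpoints in $D$. Their intersection $[\alpha,\beta]$ also has its endpoints in $D$, and by compactness $f([\alpha,\beta])=[\alpha,\beta]$. Choose $x,y\in D\cap[\alpha,\beta]$ with $f(x)=\alpha$ and $f(y)=\beta$. As there is no expanding pair, $x=y$. So $\alpha=\beta=R(M)$ for some $M$, and $f^n$ converges uniformly to $R(M)$. The function $f$ satisfies (S1) for every $\varepsilon$, and Lemma 1 applies. □

**Proof of Theorem 5:** (i) Call a sentence *$\ell$-bounded* if it has the same truth value in any two interpretations that agree on all atoms of level at most $\ell$. Let $Q$ enumerate the sentences that are $\ell$-bounded for some $\ell$. All ground atoms are among them.

Let $\mathcal P$ be finite and acyclic with respect to the level mapping. For $\ell\ge1$, the unfolding of an $\ell$-bounded sentence is an $(\ell-1)$-bounded sentence, and $0$-bounded sentences are constant. So $Q$ is closed under unfolding, and all its members settle. $T$ has a fixed point by Proposition 1, and Theorem 3 applies.

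(ii) Let the ground atoms be $p(s^i(0))$, all of level $1$, and $a$, of level $2$. Suppose that $E$ is a one-dimensional encoding under which all finite programs acyclic for this level mapping are approximable. Put $I_j=\{p(s^j(0))\}$ and $J_j=I_j\cup\{a\}$. Let $\Delta_j$ be the closed interval with endpoints $E(I_j)$ and $E(J_j)$. For $i\ne j$ consider the program
$$\{\,p(s^j(0));\ \ a\leftarrow p(s^i(0))\,\}.$$
Its meaning function fixes $I_j$ and maps both $I_i$ and $J_i$ to $J_j$. By Proposition 5, applied to the pairs $I_j,I_i$ and $I_j,J_i$, no endpoint of $\Delta_i$ lies in $\Delta_j$.

This holds for all $i\ne j$, so the infinitely many intervals $\Delta_j\subseteq[-1,1]$ are pairwise disjoint. But each is at least as long as the margin of $a$, which is impossible.

(iii) Let $Q$ enumerate the queries $A\circ T_{\mathcal P_1}\circ\dots\circ T_{\mathcal P_n}$, where $A\in B$, $n\ge0$ and the $\mathcal P_i$ range over the given programs. By Proposition 4 these queries are visible under the common encoding and settle for each of the programs, and each program has a fixed point. As $Q$ is closed under unfolding by each program, Theorem 3 applies to all of them. □

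**Proof of Theorem 6:** Write $p(i,j)$ for $p(s^i(0),s^j(0))$. Listing the atoms by increasing $i+j$, and then by increasing $i$, gives the required level mapping.

Let $\mathcal X_n$ be the set of interpretations that contain only atoms $p(i,j)$ with $i\ge n$. Every $J\in\mathcal X_{n+1}$ has infinitely many preimages under $T$ in $\mathcal X_n$. Indeed, to $\{p(i,j+1)\mid p(i+1,j)\in J\}$ we may add any set of atoms $p(i,0)$ with $i\ge n$.

Suppose that $g\circ E=E\circ T$. Define
$$Y_0=\mathbb R^k,\qquad Y_{n+1}=\{y\mid g^{-1}(y)\cap Y_n\text{ is infinite}\}.$$
As $E$ is injective, induction gives $E(\mathcal X_n)\subseteq Y_n$. So no $Y_n$ is empty.

The network $g$ is definable with parameters in the real exponential field, which is o-minimal [20]. We use the fibre dimension theorem for o-minimal structures [8, Chapter 4, §1]: for a definable map on a non-empty definable set $Y$, the points with infinite fibre form a definable set, which is empty or has dimension at most $\dim Y-1$. It follows that $\dim Y_n\le k-n$ for all $n$. For $n=k+1$ this contradicts $Y_{k+1}\neq\emptyset$. □
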